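# How Many Tiers Does a Strictly Proper Score for Imprecise Probabilities Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Seidenfeld, Schervish and Kadane showed that no continuous real-valued score is strictly proper for the lower and upper probabilities of an event. They also gave a strictly proper lexicographic score with $2m$ tiers for $m$ events. We determine how many tiers are necessary. There are $n$ states, and the forecaster applies to each tier in turn Γ-*Maximin* or, more generally, a Hurwicz rule with index $\alpha\ne\frac12$. Scores are finite, but they need not be continuous.

When every closed convex set of probabilities is a possible opinion, all $2m$ tiers are needed, provided the events and their complements are distinct and nontrivial. For belief functions and for 2-monotone lower probabilities, the minimum is the size of the largest antichain among the events and their complements. With all events forecast, this is $\binom{n}{\lfloor n/2\rfloor}$, whereas general coherent lower probabilities require $(1-o(1))2^n$ tiers. We also characterize the minimum for every polyhedral model class that is closed under mixtures. Under Γ-*Maximin* the minimum is $2$ for ε-contamination models, $\lceil n/2\rceil+1$ for 2-additive belief functions, and $n$ for atomic lower and upper probabilities.

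**Keywords.** Belief functions, Brier score, Γ-*Maximin*, Hurwicz rule, lexicographic scores, proper scoring rules.

## 1. Introduction

A strictly proper scoring rule gives a forecaster a reason to announce what she believes. For determinate probabilities, one real-valued score serves for any finite number of events, since their Brier scores may simply be added [3].

Seidenfeld, Schervish and Kadane [15] showed that imprecise probability (IP) is different. By their Proposition 5, no continuous real-valued score is strictly proper for an interval forecast, under any decision rule that respects dominance and extends expected utility. Their Proposition 6 and its Corollary restore strict propriety by means of a lexicographic score, with one tier for each endpoint of each interval. That construction works for Γ-*Maximin* and for **E**-*admissibility* followed by Γ-*Maximin*. For $m$ events, then, one tier is too few and $2m$ tiers are enough. This essay concerns the gap between those two statements.

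The one-tier impossibility is well studied. Chambers [2] had proved it for Γ-*Maximin* forecasters whose opinions are belief functions, and Mayo-Wilson and Wheeler [12] and Schoenfield [14] give further versions. Several responses have been proposed. Konek [10] studies which forecasts are admissible under real-valued IP scores. Fröhlich and Williamson [5] obtain weakly proper scores from decision problems. Singh, Chau and Muandet [17] obtain strict propriety by randomizing over aggregation rules. Schervish et al. [13] apply proper scores to the elicitation of sets that need not be convex.

We ask instead for the least number of tiers, given a model class and a family of events. This differs from elicitation complexity in the sense of [7], which counts the coordinates of a report. Here the report is unrestricted, and we count the losses that the forecaster must evaluate separately.

Section 2 fixes the setting. Section 3 contains the main result, Proposition 1. It shows that the construction of [15] is optimal for unrestricted opinions, and asymptotically optimal for opinions determined by a coherent lower probability. For 2-monotone opinions it gives a score that is generally shorter, and proves that score optimal. Section 4 treats polyhedral classes closed under mixtures, and finds the exact numbers for the two model classes used in [15]. Section 5 lists what remains open. All of our lower bounds concern Hurwicz rules, including Γ-*Maximin*. We do not prove them for **E**-*admissibility* followed by Γ-*Maximin*.

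## 2. Lexicographic scores and model classes

### 2.1 Tiers and propriety

Let $\Omega$ have $n\ge2$ states, and let $\Delta\subset\mathbb R^\Omega$ be the probability simplex. Write $u$ for the uniform probability, $e_\omega$ for the point mass at $\omega$, and $x(A)=\sum_{\omega\in A}x_\omega$ for $x\in\mathbb R^\Omega$. An event is *nontrivial* if it is neither $\emptyset$ nor $\Omega$.

An *IP-set* is a nonempty closed convex set $K\subseteq\Delta$. Its upper and lower expectations are $\overline E_K$ and $\underline E_K$, and its lower probability is $\ell_K(A)=\min_{P\in K}P(A)$. A *model class* $M$ is a nonempty collection of IP-sets.

Scores are losses. The *Hurwicz rule* with index $\alpha\in[0,1]$ evaluates a loss $X\in\mathbb R^\Omega$ by

$$H_\alpha(K,X)=\alpha\,\overline E_K[X]+(1-\alpha)\,\underline E_K[X],$$

and chooses the options for which this is least. The case $\alpha=1$ is Γ-*Maximin*.

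*Definition*: A *$k$-tier score*, $k\ge1$, consists of a set $R$ of reports and maps $S_1,\dots,S_k:R\to\mathbb R^\Omega$. Put $R_0(K)=R$, and let $R_j(K)$ be the set of minimizers of $H_\alpha(K,S_j(r))$ over $r\in R_{j-1}(K)$.

Thus the decision rule is applied afresh at each tier, as in the proof of Proposition 6 of [15]. No regularity is required of $R$ or of the maps $S_j$. In particular, $R$ may contain randomized reports, and the question posed by one tier may depend on the answers to earlier ones.

*Definition*: Let $T$ be a function on $M$.

- A score is *strictly proper for $T$ on $M$* if $T(M)\subseteq R$ and $R_k(K)=\{T(K)\}$ for every $K\in M$.
- A score *separates $T$ on $M$* if $R_k(K)$ is nonempty for every $K\in M$, and $R_k(K)\ne R_k(K')$ whenever $K,K'\in M$ and $T(K)\ne T(K')$.

Strict propriety implies separation. Our constructions are strictly proper, while our lower bounds use only separation.

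Throughout, $\mathcal A$ is a nonempty family of nontrivial events that is closed under complements. The upper probability of $A$ is $1-\ell_K(A^c)$, so interval forecasts for $E_1,\dots,E_m$ amount to lower forecasts on $\mathcal A=\{E_i,E_i^c:i\le m\}$.

Let $\tau_\alpha(M,\mathcal A)$ be the least number of tiers in a score that is strictly proper on $M$ for $T(K)=(\ell_K(A))_{A\in\mathcal A}$. Let $\tau_\alpha(M)$ be the corresponding number for $T(K)=K$. Each is $\infty$ if no such score exists.

*Note*: When $\alpha=\frac12$, a centrally symmetric IP-set evaluates every loss just as its center does. No score distinguishes the two, which is why Proposition 1 excludes this index.

### 2.2 Model classes

The *core* of a set function $\ell$ is $\{P\in\Delta:P(A)\ge\ell(A)\text{ for all }A\}$. We use four nested classes,

$$M_{\rm bel}\subseteq M_{\rm 2mon}\subseteq M_{\rm low}\subseteq M_{\rm all}.$$

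- $M_{\rm all}$ consists of all IP-sets.
- $M_{\rm low}$ consists of the nonempty cores. These correspond one-to-one with coherent lower probabilities.
- $M_{\rm 2mon}$ consists of the cores of *2-monotone* functions: $\ell\ge0$, $\ell(\emptyset)=0$, $\ell(\Omega)=1$, and $\ell(A\cup B)+\ell(A\cap B)\ge\ell(A)+\ell(B)$.
- $M_{\rm bel}$ consists of the cores of *belief functions*: $\ell(A)=\sum_{B\subseteq A}m_B$, where the masses $m_B$ form a probability distribution on the nonempty events.

A *chain* is a family of events totally ordered by inclusion. An *antichain* is a family in which no member contains another. The *width* of a family is the size of its largest antichain. We use three classical facts.

- (Dilworth [4]) A finite family of width $k$ can be partitioned into $k$ chains.
- (Sperner [18]) The family of all nontrivial events has width $\binom n{\lfloor n/2\rfloor}$.
- (Shapley [16]) If $\ell$ is 2-monotone, then for each chain some member of the core agrees with $\ell$ on that chain. In particular, $\ell$ is the lower probability of its core.

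For any IP-set $K$, put

$$\nu_K(A)=\alpha\,\ell_K(A)+(1-\alpha)\bigl(1-\ell_K(A^c)\bigr).\tag{1}$$

On each pair $\{A,A^c\}$ the affine map $\ell\mapsto\nu$ has determinant $2\alpha-1$. It is therefore invertible when $\alpha\ne\frac12$.

Given $X$, order the states so that $X(\omega_1)\le\dots\le X(\omega_n)$, and put $B_i=\{\omega_1,\dots,\omega_i\}$. Summation by parts gives

$$E_P[X]=X(\omega_n)-\sum_{i<n}[X(\omega_{i+1})-X(\omega_i)]\,P(B_i).$$

Apply Shapley's result to the chains $\{B_i\}$ and $\{B_i^c\}$. For $K\in M_{\rm 2mon}$ this yields

$$H_\alpha(K,X)=X(\omega_n)-\sum_{i<n}[X(\omega_{i+1})-X(\omega_i)]\,\nu_K(B_i).\tag{2}$$

## 3. The number of tiers for forecasting events

**Proposition 1**: Let $\alpha\in[0,1]$ with $\alpha\ne\frac12$.

(*1.1*) $\tau_\alpha(M_{\rm all},\mathcal A)=|\mathcal A|$.

(*1.2*) If $M_{\rm bel}\subseteq M\subseteq M_{\rm 2mon}$, then $\tau_\alpha(M,\mathcal A)$ equals the width of $\mathcal A$. In particular, $\tau_\alpha(M)=\binom n{\lfloor n/2\rfloor}$.

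(*1.3*) For all sufficiently large $n$,

$$\Bigl(1-9\sqrt{\tfrac{\ln n}{n}}\Bigr)2^n\ \le\ \tau_\alpha(M_{\rm low})\ \le\ 2^n-2 .$$

The lower bounds hold for every separating score. The upper bounds are attained by sums of Brier-type scores. For $\alpha=1$, these scores are also strictly proper when each tier is evaluated by **E**-*admissibility* followed by Γ-*Maximin*.

*Note*: A member of $M_{\rm low}$ is determined by its lower probability. So for $M\subseteq M_{\rm low}$ we have $\tau_\alpha(M)=\tau_\alpha(M,\mathcal A)$, with $\mathcal A$ the family of all nontrivial events.

*Example* 1: Suppose lower and upper values of a distribution function are wanted at $m$ points, so that $E_1\subset\dots\subset E_m$ are distinct nontrivial events. If nothing is known about the forecaster's IP-set, no score improves on the $2m$ tiers of [15]. If the set is known to be 2-monotone, exactly two tiers are needed, however large $m$ is. ◊

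We give the construction first, and then the three lower bounds.

### 3.1 Proof of the upper bounds

The *lower-Brier score* of [15] for an event $A$ can be written

$$b_A(x)=(1-x)^2+2x\,\mathbf 1_{A^c},\qquad 0\le x\le1 .$$

Whatever the forecast, the loss is at least as large when $A$ fails as when it obtains. The same device underlies the comonotonic scoring rules of Kothiyal, Spinu and Wakker [11]. The next lemma says when several such scores may share a tier.

*Lemma* 1: Let $\alpha\neq\frac12$, and partition $\mathcal A$ into $\mathcal C_1,\dots,\mathcal C_k$. Suppose that for each $K\in M$ and each $j$, some $P\in K$ attains the lower probabilities of all events in $\mathcal C_j$, and some $P'\in K$ attains all their upper probabilities. Then $\tau_\alpha(M,\mathcal A)\le k$.

*Proof*: Let $R=[0,1]^{\mathcal A}$. For a report $y$, define

$$x_A(y)=\alpha y_A+(1-\alpha)(1-y_{A^c}),\qquad S_j(y)=\sum_{A\in\mathcal C_j}b_A\bigl(x_A(y)\bigr).$$

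Each $x_A(y)$ is nonnegative. Hence the expectation of $S_j(y)$ over $K$ is greatest at $P$ and least at $P'$, and

$$H_\alpha(K,S_j(y))=\sum_{A\in\mathcal C_j}\Bigl[\bigl(x_A(y)-\nu_K(A)\bigr)^2+1-\nu_K(A)^2\Bigr].$$

The truthful report has $x_A(y)=\nu_K(A)$ for every $A$. By induction, $R_j(K)$ consists of the reports that satisfy this equality on $\mathcal C_1\cup\dots\cup\mathcal C_j$. Since (1) is invertible, $R_k(K)$ contains only the truthful report. □

When $\alpha=1$, each member of $R_j(K)$ minimizes $E_P[S_j(y)]$ over all reports, for the $P\in K$ in the hypothesis. So it is **E**-*admissible* at tier $j$, and screening by **E**-*admissibility* leaves $R_j(K)$ unchanged.

The partition into singletons always satisfies the hypothesis. This is the construction of [15], and it gives the upper bounds in (1.1) and (1.3).

For (1.2), use Dilworth's theorem to partition $\mathcal A$ into as many chains as its width. The complements of a chain also form a chain, so Shapley's result supplies both $P$ and $P'$.

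### 3.2 Proof of the lower bound in (1.2)

The following lemma underlies all of our lower bounds. Its starting point is familiar from the theory of affine scores [6]: the optimal expected loss is concave, and its flat pieces correspond to opinions that share optimal reports. We show that flat pieces of controlled codimension survive every tier.

A convex set is *relatively open* if it is open in its affine hull. Its *direction* is the linear space parallel to that hull.

*Lemma* 2: Let $\Theta$ be a nonempty, relatively open, convex subset of a Euclidean space. Let $\mathcal N$ be a finite collection of subspaces of its direction. For $j\le k$ and $r\in R$, let $f_j(\cdot,r)$ be an affine function on $\Theta$ whose linear part vanishes on some member of $\mathcal N$. Define $R_j(\theta)$ by minimizing $f_1,\dots,f_j$ in succession, and suppose that $R_k(\theta)\neq\emptyset$ for every $\theta$.

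Then there are $N_1,\dots,N_k\in\mathcal N$ such that $R_k$ is constant on some nonempty, relatively open, convex $U\subseteq\Theta$ with direction $N_1\cap\dots\cap N_k$.

*Proof*: Start with $U_0=\Theta$. Suppose that $R_{j-1}$ has the constant value $R^*$ on a nonempty, relatively open, convex set $U_{j-1}$. On that set, put

$$V(\theta)=\min_{r\in R^*}f_j(\theta,r).$$

The minimum is attained, because $R_k(\theta)$ is nonempty.

For $N\in\mathcal N$, let $V_N(\theta)$ be the infimum of $f_j(\theta,r)$ over those $r\in R^*$ for which the linear part of $f_j(\cdot,r)$ vanishes on $N$. Omit any $N$ for which there is no such $r$. Each $V_N$ is concave, and it is finite because $V_N\ge V$. Hence it is continuous on $U_{j-1}$.

Now $V=\min_N V_N$, so the finitely many closed sets $\{V=V_N\}$ cover $U_{j-1}$. One of them, say the one for $N_j$, contains a ball $B$ that is open in $U_{j-1}$. Let $\theta_0$ be its center, and put $U_j=B\cap(\theta_0+N_j)$. The direction of $U_j$ is the direction of $U_{j-1}$ intersected with $N_j$. On $U_j$, the function $V=V_{N_j}$ is constant.

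For every $r\in R^*$, then, $f_j(\cdot,r)-V$ is affine and nonnegative on the relatively open set $U_j$. Such a function vanishes either everywhere on $U_j$ or nowhere. So $R_j$ is constant on $U_j$. Take $U=U_k$. □

To prove the lower bound in (1.2), consider the belief functions all of whose masses are positive. Use the numbers $\nu(A)$, for nontrivial $A$, as coordinates. By Möbius inversion and the invertibility of (1), these belief functions form an open convex set $\Theta\subset\mathbb R^{2^n-2}$.

By (2), the evaluation of any loss is affine on $\Theta$, and it depends only on the coordinates along one maximal chain. For each maximal chain, let $\mathcal N$ contain the subspace on which the coordinates along that chain vanish.

Given a separating $k$-tier score, Lemma 2 yields $k$ maximal chains and a set $U$ on which $R_k$ is constant. Every coordinate off those chains varies on $U$. If $k$ is less than the width of $\mathcal A$, some $A\in\mathcal A$ lies on none of the chains. Then $\nu(A)$ varies on $U$, and hence so does the pair $(\ell(A),\ell(A^c))$. This contradicts separation. □

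### 3.3 Proof of the lower bound in (1.1)

Events can share a tier when one probability attains their lower bounds together. We now construct opinions for which this fails for every pair of events.

*Lemma* 3: Let $K_0\subseteq\Delta$ be a polytope with lower probability $\ell_0$. Let $\mathcal I$ be a family of at least two events whose faces

$$F_A=\{P\in K_0:P(A)=\ell_0(A)\},\qquad A\in\mathcal I,$$

are pairwise disjoint. Assume either that $\alpha=1$, or that $K_0$ is centrally symmetric and $\mathcal I$ is closed under complements. Define

$$K(t)=\{P\in K_0:P(A)\ge\ell_0(A)+t_A\text{ for all }A\in\mathcal I\},\qquad t\in(0,\delta)^{\mathcal I}.$$

For sufficiently small $\delta>0$ these are IP-sets, and a score that separates their lower probabilities on $\mathcal I$ has at least $|\mathcal I|$ tiers.

*Proof*: Define the caps $C_A=\{P\in K_0:P(A)\le\ell_0(A)+\delta\}$. By compactness, we may choose $\delta$ so that the caps are pairwise disjoint and $C_A$ contains no vertex of $K_0$ outside $F_A$.

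Make a finite list of points $v(t)$, of two kinds:

(i) the vertices of $K_0$ that lie in no $F_A$;

(ii) for each $A\in\mathcal I$ and each edge $[p,p']$ of $K_0$ with $p\in F_A$ and $p'\notin F_A$, the point

$$p+t_A\,\frac{p'-p}{p'(A)-p(A)}.$$

A point of kind (i) lies in no cap. A point of kind (ii) meets the constraint for $A$ with equality, and lies in no other cap. So every listed point belongs to $K(t)$. Each $F_A$ is a proper face, so at least one edge leaves it. Therefore $K(t)$ is nonempty, and

$$\ell_{K(t)}(A)=\ell_0(A)+t_A\qquad(A\in\mathcal I).\tag{3}$$

Next, every vertex of $K(t)$ is on the list. Because the caps are disjoint, a vertex meets at most one new constraint with equality. If it meets none, it is of kind (i).

Suppose it meets the constraint for $A$, and let $G$ be the smallest face of $K_0$ containing it. By the choice of $\delta$, $G$ is not a vertex of $K_0$. If $\dim G\ge2$, or if $P(A)$ is constant on $G$, the point could be moved in two opposite directions within $K(t)$, which is impossible for a vertex. So $G$ is an edge along which $P(A)$ varies. Its lower end lies in $C_A$, and hence in $F_A$. The vertex is thus of kind (ii).

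Now fix a loss $X$. The function $h(t)=\overline E_{K(t)}[X]$ is concave, because

$$\lambda K(t)+(1-\lambda)K(t')\subseteq K(\lambda t+(1-\lambda)t')\qquad(0\le\lambda\le1).$$

Choose a listed point $v$ that attains $h$ at some value of $t$. Then $h(t)-v(t)\cdot X$ is concave and nonnegative on the open cube, and it vanishes at one point. So it vanishes identically. Consequently there are $A\in\mathcal I$ and constants $c,\mu$ such that

$$\overline E_{K(t)}[X]=c+\mu t_A\quad\text{for all }t .$$

If $\alpha=1$, the evaluation of $X$ is therefore an affine function of the single coordinate $t_A$.

In the symmetric case, let $P^\circ$ be the center of $K_0$. The reflection $P\mapsto P^*=2P^\circ-P$ preserves $K_0$ and satisfies

$$P^*(B^c)-\ell_0(B^c)=P(B)-\ell_0(B)$$

for every event $B$. Hence $K(t)=2P^\circ-K(t^*)$, where $t^*_B=t_{B^c}$. It follows that $\underline E_{K(t)}[X]=2P^\circ\cdot X-c-\mu t_{A^c}$. So $H_\alpha(K(t),X)$ is an affine function of $\alpha t_A-(1-\alpha)t_{A^c}$.

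In either case Lemma 2 applies, with $\mathcal N$ a finite collection of hyperplanes. It makes $R_k$ constant on a set of dimension at least $|\mathcal I|-k$. By (3), separation forces that set to be a single point. Hence $k\ge|\mathcal I|$. □

To prove the lower bound in (1.1), let $a_A$ be the unit vector in the direction of $\mathbf 1_A-\frac{|A|}n\mathbf 1_\Omega$, for each $A\in\mathcal A$. These vectors are distinct, and $a_{A^c}=-a_A$. The points $p_A=u-a_A/n$ lie in $\Delta$, and their convex hull $K_0$ is symmetric about $u$.

The number $p_B(A)$ is a strictly decreasing function of $a_B\cdot a_A$. It is therefore least exactly when $B=A$, and so $F_A=\{p_A\}$. Apply Lemma 3 with $\mathcal I=\mathcal A$. □

### 3.4 Proof of the lower bound in (1.3)

The polytope just used need not be a core. For (1.3), the constraints that define $K_0$ must themselves be bounds on probabilities of events. We tighten the bounds on a sparse family $\mathcal J$ of events, in order to make the faces of nearly all the other events disjoint.

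Let $\mathcal J$ be a family of events closed under complements, and let $0<\eta<1$. Define

$$Q=\{x\in\mathbb R^\Omega:\ x(\Omega)=0,\ \ x(B)\le1\text{ for all }B,\ \ x(B)\le1-\eta\text{ for }B\in\mathcal J\}.$$

Then $0\in Q=-Q$, and $|x_i|\le1$ on $Q$. So $K_0=u-Q/n$ is a centrally symmetric member of $M_{\rm low}$. The sets $K(t)$ of Lemma 3 then belong to $M_{\rm low}$ as well.

Let $G_A=\{x\in Q:x(A)=1\}$. When $G_A$ is nonempty, $F_A=u-G_A/n$. A point of $G_A$ is nonnegative on $A$ and nonpositive on $A^c$, since otherwise adding or removing one state would give an event $B$ with $x(B)>1$.

Put $z_i=|x_i|$. Then $x(A\triangle Y)=1-z(Y)$ for every event $Y$, where $\triangle$ denotes symmetric difference. Thus the points of $G_A$ correspond exactly to the vectors $z\ge0$ with

$$z(A)=z(A^c)=1,\qquad z(Y)\ge\eta\ \text{ whenever }A\triangle Y\in\mathcal J.\tag{4}$$

Call $A$ *isolated* if (4) has a solution and no solution has a zero coordinate. This property is preserved by complementation. A common point of $G_A$ and $G_{A'}$ must vanish on $A\triangle A'$, so distinct isolated events have disjoint faces. By Lemma 3,

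$$\text{every separating score on }M_{\rm low}\text{ has at least as many tiers as there are isolated events.}\tag{5}$$

*Example* 2: Let $n$ be even, let $\mathcal J$ consist of the events of even size, and let $\eta=1/n$. If $|A|$ is odd, (4) forces $z_i\ge\eta$ for every $i$. It is solved by weights that are uniform on $A$ and uniform on $A^c$. Hence $\tau_\alpha(M_{\rm low})\ge2^{n-1}$ for every even $n$. With ten states this gives at least 512 tiers, against 252 for the 2-monotone class. ◊

To isolate almost every event we choose $\mathcal J$ at random. Put $\rho=8\sqrt{(\ln n)/n}$. For a given event $A$, define

$$D=\{j:A\triangle\{j\}\in\mathcal J\},\qquad D_i=\{j\ne i:\ A\triangle\{j\}\in\mathcal J\ \text{ or }\ A\triangle\{i,j\}\in\mathcal J\}.$$

Call $A$ *typical* if the following four conditions hold.

(a) $A\notin\mathcal J$.

(b) $|C|+|C\cap D|\le\frac n2\bigl(1+\frac32\rho\bigr)$ for both $C=A$ and $C=A^c$.

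(c) $|D_i|\ge\frac74\rho n$ for every state $i$.

(d) Every set of at least $\rho n/4$ states contains distinct $i,j$ with $A\triangle\{i,j\}\in\mathcal J$.

*Lemma* 4: For all sufficiently large $n$, some family $\mathcal J$, closed under complements, has at least $\bigl(1-9\sqrt{(\ln n)/n}\bigr)2^n$ typical events.

The proof is in the Appendix. Take such a family, with $n$ large enough that $\rho\le\frac1{16}$, and set

$$\eta=\frac4{n\,(1+\frac32\rho)}.$$

We show that every typical event $A$ is isolated.

First, (4) has a solution. Put $z_j=\eta$ on $D$ and $z_j=\eta/2$ elsewhere. Suppose $A\triangle Y\in\mathcal J$. By (a), $Y$ is nonempty, so either it is a single state of $D$ or it has at least two states. In both cases $z(Y)\ge\eta$. By (b), $z(A)\le1$ and $z(A^c)\le1$, and neither $A$ nor $A^c$ is empty. Increase one coordinate on each side until both sums equal $1$.

Second, suppose a solution has $z_i=0$. Then (4) gives $z_j\ge\eta$ for every $j\in D_i$. By (d) and (4), the set $W=\{j:z_j<\eta/2\}$ has fewer than $\rho n/4$ members. Using (c),

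$$2=z(\Omega)\ \ge\ \frac\eta2\bigl(n-|W|+|D_i|\bigr)\ >\ \frac{\eta n}2\Bigl(1-\frac\rho4+\frac{7\rho}4\Bigr)=2 .$$

This is a contradiction. So $A$ is isolated, and (5) completes the proof of Proposition 1. □

## 4. Eliciting the members of a model class

Lemma 2 gives an exact answer for many classes besides those of Proposition 1.

*Definition*: A class $M$ is *closed under mixtures* if $\lambda K+(1-\lambda)K'\in M$ whenever $K,K'\in M$ and $0\le\lambda\le1$. It is *polyhedral* if finitely many hyperplanes through the origin divide $\mathbb R^\Omega$ into closed full-dimensional cones, called *chambers*, such that $\overline E_K$ is linear on each chamber for every $K\in M$.

For a chamber $\sigma$, write $\overline E_K[X]=v_\sigma(K)\cdot X$ for $X\in\sigma$. Then $v_\sigma(K)$ is the vertex of $K$ that maximizes the expectation of each $X$ interior to $\sigma$. The cone $-\sigma$ is also a chamber. Put

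$$w_\sigma(K)=\alpha\,v_\sigma(K)+(1-\alpha)\,v_{-\sigma}(K)\in\Delta,$$

so that

$$H_\alpha(K,X)=w_\sigma(K)\cdot X\qquad(X\in\sigma).\tag{6}$$

**Proposition 2**: Let $M$ be polyhedral and closed under mixtures, and let $\alpha\in[0,1]$. For each $k\geq1$, the following are equivalent.

(*2.1*) Some $k$-tier score is strictly proper on $M$ for $T(K)=K$.

(*2.2*) Some $k$-tier score separates $T(K)=K$ on $M$.

(*2.3*) There are chambers $\sigma_1,\dots,\sigma_k$ such that $K\mapsto(w_{\sigma_1}(K),\dots,w_{\sigma_k}(K))$ is one-to-one on $M$.

Under Γ-*Maximin*, then, $\tau_1(M)$ is the least number of vertices, in directions fixed beforehand, that determine a member of $M$. On these classes, neither discontinuous scores nor adaptive questions can save a tier.

We compute three further tier numbers. The first and third concern the classes used in [15].

- An *ε-contamination* model is the core of a belief function whose masses lie on the atoms and on $\Omega$.
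- A belief function is *2-additive* if its masses lie on events with at most two states.
- An *ALUP* model is a nonempty set defined by lower and upper bounds on the probabilities of the atoms.

**Proposition 3**: Under Γ-*Maximin*, $\tau_1(M)$ equals

(*3.1*) $2$ for the class of all ε-contamination models;

(*3.2*) $\lceil n/2\rceil+1$ for the cores of 2-additive belief functions;

(*3.3*) $n$ for the ALUP class.

### 4.1 Proof of Proposition 2

Clearly (2.1) implies (2.2).

Assume (2.2). The map $\theta(K)=(v_\sigma(K))_\sigma$ is one-to-one, since $\overline E_K$ determines $K$. It preserves mixtures, since upper expectations do. So $\theta(M)$ is a finite-dimensional convex set. Let $\Theta$ be its relative interior and $L$ its direction. Each $w_\sigma$ is a linear function of $\theta$.

By (6), Lemma 2 applies with $\mathcal N=\{L\cap\ker w_\sigma\}_\sigma$. It gives chambers $\sigma_1,\dots,\sigma_k$ and a set on which $R_k$ is constant, with direction $L\cap\bigcap_j\ker w_{\sigma_j}$. Separation forces this subspace to be $\{0\}$. Any two points of $\theta(M)$ differ by an element of $L$, so (2.3) follows.

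Assume (2.3). Choose $g_j$ in the interior of $\sigma_j$, scaled so that $g_j+[0,2]^\Omega\subseteq\sigma_j$. Take $R=M$, and score a report $K'$ by the shifted Brier score

$$S_j(K')(\omega)=g_j(\omega)+\|w_{\sigma_j}(K')-e_\omega\|^2 .$$

Every loss at tier $j$ lies in $\sigma_j$. Write $w=w_{\sigma_j}(K)$. Then (6) gives

$$H_\alpha(K,S_j(K'))=\|w_{\sigma_j}(K')-w\|^2+w\cdot g_j+1-\|w\|^2 .$$

Thus $R_k(K)$ consists of those $K'$ with $w_{\sigma_j}(K')=w_{\sigma_j}(K)$ for every $j$. By (2.3), this set is $\{K\}$. □

### 4.2 Proof of Proposition 3

By (2), every subclass of $M_{\rm 2mon}$ is polyhedral, with one chamber for each ordering of the states. The vertex $v_\sigma(K)$ agrees with $\ell_K$ on the initial segments of that ordering. Formula (2) also shows that mixing 2-monotone functions corresponds to mixing their cores. So Proposition 2 applies to the classes in (3.1) and (3.2).

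*Result (3.1).* Let $c$ be the vector of masses on the atoms, and let $\varepsilon$ be the mass on $\Omega$. Then $v_\sigma=c+\varepsilon e_\omega$, where $\omega$ is the last state in the ordering. Two orderings with different last states determine $\varepsilon$, and then $c$. One ordering does not suffice, because the singleton $\{v_\sigma(K)\}$ belongs to the class and has the same vertex as $K$.

*Result (3.2).* The class has dimension $n+\binom n2-1=(n-1)(n+2)/2$. Each $v_\sigma$ is an affine map into a simplex of dimension $n-1$. So (2.3) requires $k\ge\lceil n/2\rceil+1$.

For the converse, place the states $0,\dots,n-1$ on a circle of circumference $n$. For $0\le i<n/2$, use the ordering

$$i,\ i+1,\ i-1,\ i+2,\ i-2,\ \dots\pmod n .$$

These are the zigzags of Walecki's classical decomposition of a complete graph. The nontrivial initial segments of the $i$th ordering are the arcs with midpoint $i$ or $i+\frac12$. An arc and its complement have opposite midpoints, so one of the two has its midpoint in $[0,n/2)$. Hence these $\lceil n/2\rceil$ orderings reveal $\ell$ on every arc or on its complement. Add one more ordering, the reverse of the first.

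Write $m_i$ and $m_{ij}$ for the masses, and put

$$s_i=m_i+\tfrac12\sum_{j\ne i}m_{ij},\qquad \kappa(A)=\sum_{i\in A,\ j\notin A}m_{ij}.$$

Then $s(\Omega)=1$, $\kappa(A)=\kappa(A^c)$, and $\ell(A)=s(A)-\frac12\kappa(A)$. In particular,

$$\ell(A)-\ell(A^c)=2s(A)-1.$$

So the first ordering and its reverse determine $s$. The zigzags then determine $\kappa$ on every arc. Finally, for $i<j$,

$$2m_{ij}=\kappa([i,j-1])+\kappa([i+1,j])-\kappa([i,j])-\kappa([i+1,j-1]),$$

where $\kappa(\emptyset)=\kappa(\Omega)=0$. This determines the $m_{ij}$, and with $s$ it determines the $m_i$. Thus (2.3) holds with $k=\lceil n/2\rceil+1$.

*Result (3.3).* Every ALUP model is the core of a 2-monotone lower probability [1]. It is determined by its lower probabilities on the atoms and their complements. For $n\ge3$, that family is covered by the $n$ chains $\{i\}\subset\Omega\setminus\{i+1\}$, with indices taken modulo $n$. For $n=2$, it has two members. So $n$ tiers suffice, by (1.2).

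For the lower bound, apply Lemma 3 with $\alpha=1$ and $K_0=\Delta$, and let $\mathcal I$ consist of the complements of the atoms. The faces are the $n$ distinct vertices of $\Delta$. Each $K(t)$ is defined by upper bounds on the atoms, so it is an ALUP model. Hence $n$ tiers are needed. □

### 4.3 Lotteries in place of tiers

The same numbers govern randomized real-valued scores, in the spirit of [17] but with a fixed decision rule. Suppose one of $k$ scores is drawn, with known probabilities $\pi_j>0$. Suppose also that the forecaster evaluates each branch separately and minimizes $\sum_j\pi_jH_\alpha(K,S_j(r))$.

**Corollary.** Apart from the clause on **E**-*admissibility*, Propositions 1–3 remain true with the number of branches in place of the number of tiers.

*Proof*: In each of our constructions, the truthful report is the only one that minimizes all $k$ evaluations at once. So it uniquely minimizes their weighted sum.

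For the lower bounds, apply Lemma 2 with a single tier, namely the weighted sum. Replace $\mathcal N$ by the finite collection of $k$-fold intersections of its members. The resulting set $U$ has a direction of the same form as before, and the remaining arguments are unchanged. □

## 5. Summary

The length of a strictly proper lexicographic score depends on what is known in advance about the forecaster's opinion. The table gives the least number of tiers needed to elicit the lower and upper probabilities of all events on $n$ states.

| Model class | Least number of tiers | Decision rule |
|---|---|---|
| ε-contamination | $2$ | Γ-*Maximin* |
| 2-additive belief functions | $\lceil n/2\rceil+1$ | Γ-*Maximin* |
| ALUP | $n$ | Γ-*Maximin* |
| Belief functions, or 2-monotone | $\binom n{\lfloor n/2\rfloor}$ | Hurwicz, $\alpha\ne\frac12$ |
| Coherent lower probabilities | $(1-o(1))2^n$ | Hurwicz, $\alpha\ne\frac12$ |
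| All IP-sets | $2^n-2$ | Hurwicz, $\alpha\ne\frac12$ |

Three questions remain open.

1) Do the lower bounds hold for **E**-*admissibility* followed by Γ-*Maximin*? Under that rule, the set of options that pass the first test varies with the opinion, so Lemma 2 does not apply.

2) What is the exact value of $\tau_\alpha(M_{\rm low})$? Result (1.3) gives only the leading term.

3) Is there a counterpart to Proposition 2 for classes that are not closed under mixtures, or not polyhedral? For such classes, a question that depends on earlier answers might save tiers.

## Appendix

*Proof of Lemma* 4: Take $n\ge32$ large enough that $\rho\le\frac1{16}$, and note that $e^{-\rho^2n/32}=n^{-2}$.

We use Hoeffding's inequality [8]: a sum of $N$ independent variables with values in $[0,b]$ exceeds its mean by $s$ or more with probability at most $\exp(-2s^2/(Nb^2))$. The same bound holds for deviations below the mean.

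Put each complementary pair of events into $\mathcal J$ independently, with probability $\rho$. Independently of $\mathcal J$, choose $A$ uniformly from all $2^n$ events. The events $A\triangle Y$ with $|Y|\le2$ belong to distinct complementary pairs. So the indicators of their membership in $\mathcal J$ are independent Bernoulli($\rho$) variables, and they are independent of $A$.

Condition (a) fails with probability $\rho$.

For (b), take $C=A$ or $C=A^c$. The quantity $|C|+|C\cap D|$ is a sum of $n$ independent variables in $[0,2]$, each with mean $(1+\rho)/2$. Failure requires the sum to exceed its mean by $\rho n/4$. This has probability at most $e^{-\rho^2n/32}$ for each choice of $C$. So (b) fails with probability at most $2n^{-2}$.

For (c), $|D_i|$ is binomial with $n-1$ trials, and its mean is

$$(n-1)(2\rho-\rho^2)\ \ge\ \tfrac{31}{32}\cdot\tfrac{31}{16}\,\rho n\ \ge\ \tfrac{15}8\rho n .$$

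Failure for a given $i$ requires a shortfall of $\rho n/8$, which has probability at most $e^{-\rho^2n/32}$. Summing over $i$, condition (c) fails with probability at most $1/n$.

For (d), put $q=\lceil\rho n/4\rceil$. Then $\rho(q-1)/2\ge8\ln n-\rho/2\ge2\ln n$. The probability that some set of $q$ states contains no suitable pair is at most

$$\binom nq(1-\rho)^{q(q-1)/2}\ \le\ \bigl(ne^{-\rho(q-1)/2}\bigr)^q\ \le\ \frac1n .$$

Altogether, $A$ fails to be typical with probability at most $\rho+3/n\le9\sqrt{(\ln n)/n}$. So for some fixed $\mathcal J$, at most this fraction of all events fail to be typical. □
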